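# Certified Unlearning from a Few Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning asks that the model released after a deletion be indistinguishable from a perturbed retrained model. Hessian-free unlearning does this without data access at deletion time. However, it differentiates through training once for each of the $n$ samples and stores $n$ vectors of dimension $d$. We show that these vectors need not be computed. The perturbed model can be sampled from their projections onto candidate noise vectors, and one backward pass yields a projection for every sample.

Let $m$ be the deletion budget, and let $\mu$ be the ratio of the sensitivity of $m$ deletions to the noise level. For any SGD run with twice differentiable losses, we reproduce the output distribution of Hessian-free unlearning with $\tilde O(\min\{\mu^2,\mu\sqrt{n/m},n,d\})$ passes and $\tilde O(\min\{\mu^2n/m,nd\})$ stored bits. Both bounds are optimal up to logarithms. They are polynomially better than what is possible by first approximating the retrained model and then adding noise. For analytic losses we also remove the linearization error. This gives $(0,\delta)$-certified unlearning of stable non-convex, non-converged SGD with near-linear deletion capacity.

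## 1 Introduction

The right to be forgotten allows people to withdraw their data from a trained model. Retraining honors such a request but is slow. Certified unlearning (Guo et al., 2020; Sekhari et al., 2021) accepts any faster procedure whose output is statistically close to that of retraining.

The fastest certified methods do their work before a request arrives. Newton-type methods store a Hessian and assume a convex objective trained to optimality (Sekhari et al., 2021; Suriyakumar & Wilson, 2022). The Hessian-free (HF) method of Qiao et al. (2025) needs neither. It propagates each sample's gradients along the training trajectory and stores one *approximator* per sample. To delete, it adds the relevant approximators and Gaussian noise.

Two obstacles remain. The first is cost. For ResNet-18 on CIFAR-10, Qiao et al. report 185 seconds and 0.043 GB per sample, which extrapolates to over 100 days and 2 TB for the dataset. The second is that the noise must cover the linearization error, however much precomputation is spent. This leads to our question.

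> ***(Q)*** *How much must be computed and remembered about a given SGD run in order to unlearn from it, and can the certificate be freed from the linearization error?*

These earlier methods approximate the retrained model and then perturb it. A certificate only concerns the distribution of the result, so we sample from that distribution directly. Our contributions follow, and Table 1 summarizes the costs.

- **Unlearning from Scalars.** Unbiased estimates of a few scalar counterfactuals suffice to sample the perturbed model. Their number depends only logarithmically on $d$ (Theorem 1).
- **Optimal Precomputation and Storage.** We simulate HF without convexity, convergence or stability assumptions (Theorem 2), and prove matching lower bounds (Theorem 5).
- **No Linearization Error.** For analytic losses, the output is close in total variation to the perturbed *retrained* model (Theorem 3). The deletion capacity is near-linear (Corollary 4).
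- **Sampling Beats Approximating.** Approximating first can require $\Omega(n)$ passes where sampling needs $\tilde O(1)$, and nearly $d$ times more storage (Theorem 5).

**Table 1: Summary of Results.** Logarithms are omitted, and $\mu$ is defined in (3). The lower bounds on passes are for step sizes of order $1/M$ and $M$-smooth losses.

| Method | Passes | Storage |
|---|---|---|
| HF (Qiao et al., 2025) | $n$ | $nd$ |
| Approximate, then perturb (lower bound) | $\min\{\mu^2n/m,\ n,\ d\}$ | $d\min\{\mu^2n/m,\ n\}$ |
| **Proposed method** | $\min\{\mu^2,\ \mu\sqrt{n/m},\ n,\ d\}$ | $\min\{\mu^2n/m,\ nd\}$ |
| Any scheme meeting Definition 1 (lower bound) | same as proposed | same as proposed |

### 1.1 Related Work

**Certified unlearning.** Dimension-free deletion capacity is known when the retained data remain accessible (Allouah et al., 2025). Regehr et al. (2026) determine the statistical rate for smooth strongly convex losses up to a condition number, and leave storage and computational constraints open. Ghazi et al. (2023) and Radić et al. (2026) study memory in other models of unlearning. We study both resources for a fixed training run.

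**Data attribution.** A backward pass gives the influence of all samples on one scalar chosen in advance (Hara et al., 2019; Ilyas & Engstrom, 2025). Georgiev et al. (2024) unlearn by fine-tuning toward predicted outputs. The closest recent work is that of Gunn (2026), who predicts nonlinear counterfactuals from derivatives in random complex directions. His scheme stores whole model-sized vectors and bounds prediction error, rather than certifying a released model. Our use of complex weights is inspired by his.

**Sampling.** Selection among random candidates has been used to compress network weights (Havasi et al., 2019) and private mechanisms (Feldman & Talwar, 2021; Liu et al., 2024). There the encoder knows the vector it is encoding. Our acceptance rule is the Poisson coin of exact simulation (Beskos et al., 2006), as used in first-order rejection sampling (Chen et al., 2026). We also use randomized Hadamard matrices (Ailon & Chazelle, 2006) and the deflation idea of Hutch++ (Meyer et al., 2021).

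## 2 Problem Formulation

**Learning.** Fix samples $z_1,\dots,z_n$, an initialization, and nonempty batches $\mathcal B_0,\dots,\mathcal B_{T-1}$. Each sample occurs in at most $E$ batches. With step sizes $\eta_t$ and $h_t=\eta_t/|\mathcal B_t|$, SGD runs
$$w_{t+1}=w_t-h_t\sum_{i\in\mathcal B_t}\nabla\ell(w_t;z_i),\qquad w:=w_T\in\mathbb R^d. \tag{1}$$

**Unlearning.** A request is an index set $U$ with $|U|\le m\le n$. As in Qiao et al. (2025), the retrained model $w^{-U}$ is obtained by dropping the terms $i\in U$ from (1). Let $H_t$ be the average Hessian of batch $t$ at $w_t$. Define
$$\Phi_{t,s}=(I-\eta_{t-1}H_{t-1})\cdots(I-\eta_sH_s),\qquad a^{-u}=\sum_{t:\,u\in\mathcal B_t}h_t\Phi_{T,t+1}\nabla\ell(w_t;z_u), \tag{2}$$
with $\Phi_{t,t}=I$. HF releases a sample of $\mathcal N(w+a^{-U},\sigma^2I)$, where $a^{-U}=\sum_{u\in U}a^{-u}$.

**Definition 1 ($(\epsilon,\delta)$-certified unlearning at noise $\sigma$).** For every request $U$, the output law $P$ and the law $Q=\mathcal N(w^{-U},\sigma^2I)$ satisfy $P(\mathcal E)\le e^\epsilon Q(\mathcal E)+\delta$ and $Q(\mathcal E)\le e^\epsilon P(\mathcal E)+\delta$ for all events $\mathcal E$.

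This is the definition of Sekhari et al. (2021), specialized to the Gaussian release that they and HF use. The request may depend on the data and on the training run, but not on the scheme's private randomness.

**Costs.** A *call* names a batch, a point and a direction. It returns the gradients and Hessian-vector products of that batch's samples. Complex arguments are allowed for analytic losses. A *pass* is $T$ calls.

Precomputation sees the trajectory, makes calls, and writes to memory. At deletion time the scheme has $w$, this memory, its data-independent random tape and $U$, and it makes no calls. *Storage* counts the bits in memory. Costs are expectations, and intermediate arithmetic is exact.

Let $\alpha\ge\max_u\|a^{-u}\|$, and set
$$\mu=\frac{m\alpha}{\sigma},\qquad K^*=\min\Big\{\mu^2,\ \mu\sqrt{\tfrac nm},\ n,\ d\Big\},\qquad S^*=\min\Big\{\frac{\mu^2n}{m},\ nd\Big\}. \tag{3}$$
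We assume $\mu\ge1$ and $\delta<1/2$. The letters $c,C$ denote absolute constants, and $\tilde O$ hides powers of $\ln(ndE\mu/\delta)$.

## 3 Main Intuition and Solution Justification

Let $A$ be the $d\times n$ matrix with columns $a^{-u}$. Given $\xi\in\mathbb R^d$, put $p_T=\xi$ and $p_t=(I-\eta_tH_t)p_{t+1}$. Then
$$\langle\xi,a^{-u}\rangle=\sum_{t:\,u\in\mathcal B_t}h_t\langle p_{t+1},\nabla\ell(w_t;z_u)\rangle. \tag{4}$$
So one backward pass computes $A^\top\xi$. Likewise, one forward pass computes $Ax$ for any $x\in\mathbb R^n$. We want to sample $\mathcal N(a,\sigma^2I)$, where $a$ depends on a future request.

***Case* 1 (weak signal).** The density of $\mathcal N(a/\sigma,I)$ relative to $\mathcal N(0,I)$ at $\xi$ is proportional to $e^{\langle\xi,a\rangle/\sigma}$. If $\|a\|\ll\sigma$, rejection sampling needs only a few candidates $\xi$ and one scalar for each. The candidates can be drawn before the request is known.

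***Case* 2 (strong signal).** A random rotation spreads $a$ evenly over about $\|a\|^2/\sigma^2$ blocks of coordinates. Each block then falls under Case 1.

The scalars may also be noisy. Let $\hat a(X,U)\in\mathbb R^d$ be an estimator with a random seed $X$.

**The sampler.** Pad $d$ to a power of two, and let $J$ be a power of two. Let $W$ be the orthogonal Walsh–Hadamard matrix with its rows multiplied by independent random signs. Put $d_0=\max\{1,d/J\}$. For $j\le J$, let $W_j$ consist of $d_0$ columns of $W$, scaled by $\sqrt{d/(Jd_0)}$, with every column used equally often. Then $\sum_jW_jW_j^\top=I$.

1. *Before the request.* For each $j$, draw $\Lambda$ candidates $y\sim\mathcal N(0,I_{d_0})$. The *probe* of a candidate is $\xi=W_jy$. Give each candidate a Poisson(1) number of *votes*, each with its own independent seed $X$.
2. *Given $U$.* The *score* of a vote is $\langle\xi,\hat a(X,U)\rangle$. The vote says yes with probability $\frac12+\operatorname{clip}(\text{score}/\sigma)$, where clipping is to $[-\frac12,\frac12]$.
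3. *Output.* Let $y_j$ be the first candidate of block $j$ whose votes all say yes, or a fresh Gaussian if there is none. Return $\sigma\sum_jW_jy_j$.

**Theorem 1 (Sampling from Scalars).** *Suppose $\Lambda\ge3\ln(4J/\delta)$, $(\mathbb E\|\hat a(X,U)\|^\Lambda)^{1/\Lambda}\le r$ and $J\ge(2e\Lambda r/\sigma)^2$. Then the output is within total variation distance $\delta$ of $\mathcal N(\mathbb E\,\hat a(X,U),\sigma^2I)$. The expected number of scores is $J\Lambda$.*

See the proof in Appendix B.1.

## 4 Theoretical Analysis and Algorithm Design

From now on, $\Lambda=2\lceil C\ln(ndE\mu/\delta)\rceil$ for a sufficiently large $C$.

### 4.1 Approximation Error Analysis

**Theorem 2 (Simulation Guarantee).** *For any run (1) with twice differentiable losses, there is a scheme whose output on each request is within total variation distance $\delta$ of $\mathcal N(w+a^{-U},\sigma^2I)$. It uses $\tilde O(K^*)$ passes and $\tilde O(S^*)$ bits. Its unlearning time is $\tilde O(d+m+\min\{\mu^2,md\})$.*

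See the proof in Appendix B.2. Whenever HF is $(\epsilon,\delta)$-certified with $\epsilon\le1$, this scheme is $(\epsilon,4\delta)$-certified at the same noise level. The proof uses only products with $A$ and $A^\top$, so it covers any optimizer that is differentiable in the sample weights.

An additive approximation has an error floor. Take $\ell(w;z)=(w-z)^2/2$, with an even number $m$ of samples equal to 1 and the rest equal to 0. Run two full-batch steps from 0, with $h=\eta/n$. Deleting $j$ of the ones gives the model $f(j)=h(m-j)(2-h(n-j))$. Since $|f(m)-2f(m/2)+f(0)|=h^2m^2/2$, every additive rule errs by at least $\eta^2m^2/(6n^2)$ on all the ones or on half of them.

We therefore use $m^2/n^2$ as the benchmark for HF. Qiao et al. state a bound $O(m\rho^n)$, but their $\rho$ must bound every $\|I-\eta_tH_t\|$, so it approaches 1 as the step sizes decay.

The floor can be removed under the following assumption.

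**Assumption 1.** There are $L,\varrho>0$ and $\Gamma\ge1$ such that:

1. For $i\in\mathcal B_t$, the map $\nabla\ell(\cdot;z_i)$ extends holomorphically to the complex ball of radius $\varrho$ around $w_t$. There, its $j$-th derivative has operator norm at most $L/\varrho^j$ for $j=0,1,2$.
2. $\|\Phi_{t,s}\|\le\Gamma$ for all $s\le t$.

Under this assumption put $h=\max_th_t$ and
$$\tau=\max\{1,\ nEhL/\varrho\},\qquad \alpha=\Gamma LEh,\qquad \omega=208\,\Gamma^2\tau^2\Lambda\sqrt{m/n}.$$
Here $\tau$ measures the training horizon, and $\alpha\le\Gamma\tau\varrho/n$. Networks with analytic activations and losses satisfy the first condition for suitable constants. The second then always holds with $\Gamma=e^\tau$. It holds with $\Gamma=1$ for convex $M$-smooth losses when $\eta_t\le2/M$.

**Theorem 3 (Unlearning Guarantee).** *Suppose Assumption 1 holds and $\omega\le1$. Then there is a $(0,\delta)$-certified scheme at noise $\sigma$ that uses*
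$$\tilde O(K^*+\omega^2\mu^2)\ \text{passes}\qquad\text{and}\qquad\tilde O(S^*+\omega^2\mu^2n/m)\ \text{bits}.$$
*Its unlearning time is that of Theorem 2 plus $\tilde O(mE(1+\omega^2\mu^2))$.*

See the proof in Appendix B.3. The noise level is now set by the available precomputation and need not cover any approximation error.

### 4.2 Generalization Properties Analysis

**Corollary 4 (Generalization and Deletion Capacity).** *Let Assumption 1 hold, with $\Gamma,\tau,L,\varrho$ treated as constants, and let the population risk $F$ be $L$-Lipschitz. Suppose $m\ge\gamma n/\sqrt d$ and $\omega\le1$, which permits $m=\tilde\Omega(n)$. Then a $(0,\delta)$-certified scheme with*
$$\tilde O\Big(\frac{dm^2}{n^2\gamma^2}\Big)\ \text{passes}\qquad\text{and}\qquad\tilde O\Big(\frac{dm}{n\gamma^2}\Big)\ \text{bits}$$
*outputs, on each request, a model $\tilde w$ with $F(\tilde w)\le F(w^{-U})+\gamma$ with probability at least $1-2\delta$.*

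See the proof in Appendix B.4. For fixed $\gamma$, deleting a fraction $m/n$ of the data takes about the same fraction of one model in storage.

### 4.3 Efficient Unlearning Algorithm Design

Algorithm 1 is the scheme of Theorem 2 when $K^*=\mu^2$. Appendix B gives the modifications for the other regimes and for Theorem 3.

> **Algorithm 1: Unlearning from Backward Passes**
>
> **Stage I (Learning).** Run (1) unchanged.
>
> **Stage II (Precomputing).** Draw probes and votes with $J=\Theta(\Lambda^4\mu^2)$. Run (4) once for each probe $\xi$. For each of its votes, select every sample independently with probability $1/m$. Store $\langle\xi,a^{-u}\rangle$ for the selected samples $u$.
>
> **Stage III (Unlearning).** Set the score of each vote to $m$ times the sum of its stored numbers with $u\in U$. Run steps 2 and 3 of the sampler, and release $w$ plus the output.

### 4.4 Comparison to Existing Approaches

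**Comparison of Precomputation.** Suppose the linearization error is at most a fraction $\iota$ of $m\alpha$. The Gaussian mechanism then has $\mu=O(\epsilon/\iota)$, so $\tilde O(1+\epsilon^2/\iota^2)$ passes replace the $n$ passes of HF. At $\alpha\asymp1/n$ and $\sigma\asymp m^2/n^2$, we need $\tilde O((n/m)^{3/2})$ passes. For $m=n^{2/3}$ and $d\ge n$ this is $\tilde O(\sqrt n)$, while approximating first requires $\Omega(n)$.

**Comparison of Storage.** In the same example we store $\tilde O(n)$ bits, while approximating first requires $\Omega(nd)$. Newton-type methods reach capacity $n/d^{1/4}$ by storing $d^2$ numbers. Corollary 4 reaches it with $\tilde O(d^{3/4})$ data-dependent bits.

**Comparison of Guarantees.** Treat the constants of Assumption 1 and $\tau$ as fixed, and let $d\ge n$. For $\mu\le n/m$, the extra passes and bits in Theorem 3 cost only logarithmic factors. With the passes and storage of HF, up to logarithms, Theorem 3 attains $\epsilon=0$ at noise $\tilde O(m^{3/2}/n^2)$.

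## 5 Lower Bounds from an Adversary's Perspective

Call a scheme *$\sigma$-approximating* if, for each request, its output lies within distance $\sigma$ of $w^{-U}$ with probability at least $0.9$. A method certified by the classical Gaussian mechanism produces such a point before it adds noise.

**Theorem 5 (Optimality).** *Let $n,d,\mu\ge C$ and $0<\eta M\le1$. Let $T\ge C/(\eta M)$ be even and divide $n$. Consider one-epoch runs with step size $\eta$, $M$-smooth losses of degree at most two, $\|\Phi_{t,s}\|=O(1)$ and $\|a^{-u}\|\le\alpha$. In the worst case over these runs:*

1. *A $(1,1/20)$-certified scheme at noise $\sigma$ needs $\Omega(\eta MK^*)$ passes, even with unlimited storage.*
2. *It needs $\Omega(S^*)$ bits, even with unlimited passes.*
3. *For $\sigma$-approximating schemes, the respective bounds are $\Omega(\eta M\min\{\mu^2n/m,n,d\})$ and $\Omega(d\min\{\mu^2n/m,n\})$.*

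See the proof in Appendix B.5. The hard requests satisfy $w^{-U}=w+a^{-U}$. Parts 1 and 2 therefore also apply to the simulation task of Theorem 2.

## 6 Conclusion

We determined, up to logarithms, the worst-case precomputation and storage of Hessian-free certified unlearning. The savings come from sampling the released model without computing its mean. For analytic losses, the same sampler removes the linearization error from the certificate.

## A Discussions

### A.1 Limitations and Future Works

The lower bounds concern Gaussian release around a given run. They do not cover other noise laws or redesigned learners. The pass bound is tight for $\eta M=\Theta(1)$, and the best dependence on smaller step sizes remains open.

Theorem 3 excludes ReLU networks and needs valid constants in Assumption 1. As in HF, the certificate covers the released model and not the internal memory. We have not optimized the logarithmic factors or run experiments.

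### A.2 Online Requests and Randomness

One precomputation serves any sequence of requests fixed independently of the tape, with each release certified separately. For a joint guarantee under adaptive requests, use an independent copy for each release. A fresh copy is independent of the request it receives, so the total variation errors add.

The tape must remain private. In Theorem 2, the part needed at deletion time consists of $\tilde O(d+S^*)$ numbers. Theorem 3 adds $O(nE)$ data-independent numbers per extra pass.

## B Proofs

For a random vector $V$, write $\|V\|_{L^p}=(\mathbb E\|V\|^p)^{1/p}$.

### B.1 Detailed Proof of Theorem 1

Fix $U$, and write $\hat a=\hat a(X,U)$ and $a=\mathbb E\hat a$. For a fixed $v$, each entry of $W^\top v$ is a Rademacher sum with variance $\|v\|^2/d$. Khintchine's inequality and the triangle inequality in $L^{\Lambda/2}$ give $\|W_j^\top v\|_{L^\Lambda}\le\sqrt{\Lambda/J}\,\|v\|$.

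Let $Y=\langle W_jy,\hat a\rangle/\sigma$. Since $y$, $W$ and $\hat a$ are independent, $\|Y\|_{L^\Lambda}\le\Lambda r/(\sigma\sqrt J)\le1/(2e)$. Hence
$$\mathbb E\big[Y^2\mathbf 1_{|Y|>1/2}\big]\le2^{\Lambda-2}\,\mathbb E|Y|^\Lambda\le e^{-\Lambda}/4. \tag{5}$$

Condition on $W$. Put $a_j=W_j^\top a/\sigma$ and
$$s(y)=\langle y,a_j\rangle=\mathbb E[Y\mid y],\qquad\beta(y)=\mathbb E[\operatorname{clip}Y\mid y],\qquad\varepsilon_j=\|\beta-s\|_{L^2(y)}.$$
Jensen's inequality and (5) give $\mathbb E_W\varepsilon_j\le e^{-\Lambda/2}/2$.

Given $y$, the votes are independent coins with bias $\frac12+\beta(y)$. With $N\sim\text{Poisson}(1)$, the candidate is accepted with probability
$$\mathbb E\big(\tfrac12+\beta(y)\big)^N=e^{\beta(y)-1/2}\ge1/e.$$
So all candidates of the block fail with probability at most $e^{-\Lambda/e}$. Otherwise $y_j$ has density proportional to $e^\beta$ relative to the standard Gaussian. The law $\mathcal N(a_j,I)$ has density proportional to $e^s$.

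We claim these two laws are within $4\varepsilon_j$ in total variation. This is trivial if $\varepsilon_j>1/2$. Otherwise $\|a_j\|=\|s\|_{L^2}\le1$, because $|\beta|\le1/2$. The distance is then at most
$$\frac{\mathbb E|e^\beta-e^s|}{\mathbb Ee^s}\le\mathbb E\big[|\beta-s|\max\{e^{1/2},e^s\}\big]\le\varepsilon_j\sqrt{e+e^2}\le4\varepsilon_j.$$

The blocks are independent given $W$. If each $y_j$ had law $\mathcal N(a_j,I)$, the output would have law $\mathcal N(a,\sigma^2I)$, since $\sum_jW_jW_j^\top=I$. The total error is thus at most $J(2e^{-\Lambda/2}+e^{-\Lambda/e})\le\delta$. ∎

### B.2 Detailed Proof of Theorem 2

**Lemma 6.** *Let $V$ have columns $v_1,\dots,v_n$ of norm at most $\alpha$. Suppose $\|\sum_{u\in U}v_u\|\le r$ for every request, where $\max\{\sigma,\sqrt m\,\alpha\}\le r\le m\alpha$. Then $\tilde O(r^2/\sigma^2)$ products with $V^\top$ and $\tilde O(\mu^2n/m)$ stored bits suffice to sample $\mathcal N(\sum_{u\in U}v_u,\sigma^2I)$ within $\delta/4$. Answering a request takes time $\tilde O(d+m+\mu^2)$.*

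*Proof.* Let $\pi=m\alpha^2/r^2\in[1/m,1]$. The seed consists of independent Bernoulli($\pi$) variables $\chi_u$, and the estimator is $\hat a=\pi^{-1}\sum_{u\in U}\chi_uv_u$. It is unbiased.

Apply symmetrization, the Khintchine–Kahane inequality and the binomial moment bound $\|\mathrm{Bin}(m,\pi)\|_{L^p}\le m\pi+p$. They give
$$\|\hat a-\mathbb E\hat a\|_{L^\Lambda}\le C\sqrt\Lambda\,\frac\alpha\pi\sqrt{m\pi+\Lambda}=O\big(\Lambda\alpha\sqrt{m/\pi}\big)=O(\Lambda r).$$
So Theorem 1 applies with error $\delta/8$ and $J=O(\Lambda^4r^2/\sigma^2)$.

For each vote, store $\langle\xi,v_u\rangle$ for those $u$ with $\chi_u=1$. This is $J\Lambda\pi n=\tilde O(\mu^2n/m)$ numbers in expectation. Round them to multiples of $\sigma\delta/(8m^2J\Lambda)$. Each has magnitude at most $\alpha\|\xi\|$, so it takes $\tilde O(1)$ bits in expectation. Rounding changes each coin's bias by at most $\delta/(8J\Lambda)$, and hence the output law by at most $\delta/8$.

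Index the stored numbers by sample. A request then reads $\tilde O(\mu^2)$ of them in expectation. One fast Hadamard transform assembles the output. ∎

*Proof of Theorem 2.* The whole matrix $A$ can be computed in $\min\{n,d\}$ passes. If $\mu^2>md$, then $K^*=\min\{n,d\}$ and $S^*=nd$. In that case store $A$ with $\tilde O(1)$ bits per entry and run HF.

Now let $\mu^2\le md$. If $K^*\in\{\mu^2,n,d\}$, apply Lemma 6 with $V=A$ and $r=m\alpha$. Obtain the products from (4) or from the whole matrix, whichever takes fewer passes.

It remains to treat $K^*=k:=\mu\sqrt{n/m}$, where $n/m\le k\le\min\{n,d\}$. We use the following consequence of Halko et al. (2011, Corollary 10.9). Let $\Omega$ have $2l$ standard Gaussian columns, with $l\ge4$, and let $\Pi$ be the orthogonal projection onto the range of $A\Omega$. Then $\|(I-\Pi)A\|\le C\|A\|_F/\sqrt l$ with probability at least $1-6e^{-l}$. (If $2l\ge\min\{n,d\}$, the residual vanishes almost surely.)

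Choose $l=\Theta(\Lambda k)$ so that $\|(I-\Pi)A\|\le\alpha\sqrt{n/k}$ except with probability $\delta/4$. Computing $\Pi$ takes $2l$ forward passes, and computing $\Pi A$ takes at most $2l$ backward passes. Run two independent copies of Lemma 6 at noise $\sigma/\sqrt2$:

- For $V=\Pi A$, take $r=m\alpha$. This matrix is known, so no calls are needed.
- For $V=(I-\Pi)A$, take $r=\alpha\sqrt{mn/k}$. This is valid because the indicator of $U$ has norm at most $\sqrt m$. Since $r^2/\sigma^2=k$, it needs $\tilde O(k)$ passes.

Add both outputs to $w$. ∎

### B.3 Detailed Proof of Theorem 3

We build a nearly unbiased estimator of the remainder $w^{-U}-w-a^{-U}$ and give it to the sampler.

**Weighted runs.** List the occurrences $(t,i)$ with $i\in\mathcal B_t$ in time order as $o=1,\dots,N$, where $N\le nE$. Write $t_o$ and $i_o$ for the time and sample of $o$. Put $h_o=h_{t_o}$ and $g_o=\nabla\ell(\cdot;z_{i_o})$. For $x\in\mathbb C^N$, define $w_0(x)=w_0$ and
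$$w_{t+1}(x)=w_t(x)-\sum_{o:\,t_o=t}h_o(1-x_o)g_o(w_t(x)),\qquad v^u_t(x)=\sum_{o:\,i_o=u}\partial_{x_o}w_t(x).$$
Let $\mathbf 1_U$ indicate the occurrences of samples in $U$. Then $w_T(\mathbf 1_U)=w^{-U}$, $v_T^u(0)=a^{-u}$ and $\|v^u_t(0)\|\le\alpha$.

Put $b=\omega\varrho/(8\Gamma\tau)$. Call $x$ *good up to time $t$* if, for all $s\le t$ and all $u$,
$$\|w_s(x)-w_s\|<b,\qquad\|v^u_s(x)-v^u_s(0)\|<\omega\alpha.$$
This property depends only on coordinates with $t_o<t$. The set $\mathcal G$ of points that are good up to time $T$ is open, and all the maps above are holomorphic on it.

Let $R=3\sqrt{mE\Lambda}$. For $\theta\in[0,1]$, let $P_\theta(\zeta)=(R^2-\theta^2)/|\zeta-\theta|^2$. This Poisson kernel is a probability density relative to the uniform law on the circle $|\zeta|=R$.

**Lemma 7.** *Fix $U$ and $\theta\in[0,1]$, and let $\bar x=\theta\mathbf 1_U$. Draw the coordinates $\psi_o$ independently with densities $P_{\bar x_o}$. Put $\varepsilon_0=2(n+1)Te^{-\Lambda}$. Then $\bar x\in\mathcal G$ and $\Pr(\psi\notin\mathcal G)\le\varepsilon_0$. Moreover, every bounded holomorphic $G:\mathcal G\to\mathbb C^d$ satisfies*
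$$\big\|\mathbb E[G(\psi)\mathbf 1_{\psi\in\mathcal G}]-G(\bar x)\big\|\le2\varepsilon_0\sup\|G\|.$$

*Proof.* Consider the discs
$$\mathcal D_k=\{(\psi_1,\dots,\psi_{k-1},\zeta,\bar x_{k+1},\dots,\bar x_N):|\zeta|\le R\}.$$
We first show that they all lie in $\mathcal G$ with probability at least $1-\varepsilon_0$.

**(1) Martingales.** If $x$ is good up to time $t_o$, set
$$f^0_o(x)=g_o(w_{t_o}(x)),\qquad f^u_o(x)=Dg_o(w_{t_o}(x))\,v^u_{t_o}(x)\quad(1\le u\le n).$$
Otherwise set these vectors to zero. Their norms are at most $L_0:=L$ and $L_u:=2\alpha L/\varrho$, respectively. For $1\le t\le T$ and $0\le u\le n$, the sums
$$\mathcal M^{t,u}_k=\sum_{o\le k,\ t_o<t}h_o(\psi_o-\bar x_o)\Phi_{t,t_o+1}f^u_o(\psi)$$
form a martingale in $k$. Indeed, $\mathbb E\psi_o=\bar x_o$, and $f_o^u(\psi)$ depends only on earlier coordinates. The increments have norm at most $2Rh\Gamma L_u$.

By Pinelis (1994, Theorem 3.5), a Hilbert-valued martingale started at zero, with increments bounded by $s_k$, satisfies $\Pr(\max_k\|\mathcal M_k\|\ge\lambda)\le2\exp(-\lambda^2/(2\sum_k s_k^2))$. So, with probability at least $1-\varepsilon_0$,
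$$\|\mathcal M^{t,u}_k\|\le2Rh\Gamma L_u\sqrt{2nE\Lambda}\qquad\text{for all }t,u,k. \tag{6}$$

**(2) Induction on time.** Assume (6) and fix $x\in\mathcal D_k$. It is good up to time 0. Suppose it is good up to time $t-1$.

For $o<k$ we have $f^u_o(x)=f^u_o(\psi)$. Split the following sum into $\mathcal M_{k-1}^{t,u}$, the terms carrying $\bar x_o$, and the term $o=k$:
$$\Big\|\sum_{t_o<t}h_ox_o\Phi_{t,t_o+1}f^u_o(x)\Big\|\le\Gamma L_uh\big(2R\sqrt{2nE\Lambda}+mE+R\big)\le13\Gamma L_uhE\Lambda\sqrt{mn}\le\frac{L_u}{L}\cdot\frac b2. \tag{7}$$

Write $e_s=w_s(x)-w_s$ and $\mathrm{rem}_o=g_o(w_{t_o}(x))-g_o(w_{t_o})-Dg_o(w_{t_o})e_{t_o}$. Then $\|\mathrm{rem}_o\|\le Lb^2/(2\varrho^2)$ for $t_o<t$. Unrolling the recursion gives
$$e_t=\sum_{t_o<t}h_o\Phi_{t,t_o+1}\big[x_of^0_o(x)-\mathrm{rem}_o\big],\qquad\|e_t\|\le\frac b2+\frac{\Gamma\tau b^2}{2\varrho}\le\frac b2+\frac b{16}<b.$$
In the same way,
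$$\begin{aligned}v^u_t(x)-v^u_t(0)=\sum_{t_o<t}h_o\Phi_{t,t_o+1}\Big[&x_of^u_o(x)-\big(Dg_o(w_{t_o}(x))-Dg_o(w_{t_o})\big)v^u_{t_o}(x)\\&+\mathbf 1_{i_o=u}\big(g_o(w_{t_o}(x))-g_o(w_{t_o})\big)\Big].\end{aligned}$$
By (7) and Assumption 1, the three contributions are at most $\alpha b/\varrho$, $2\Gamma\tau\alpha b/\varrho$ and $\alpha b/\varrho$. Their sum is at most $\omega\alpha/2$. Thus $x$ is good up to time $t$.

This proves that all the discs lie in $\mathcal G$ when (6) holds. In particular, $\psi\in\mathcal D_N\subset\mathcal G$. For $k=1$ the martingale term is zero, so $\bar x\in\mathcal D_1\subset\mathcal G$ always.

**(3) Mean value.** Let $x^{(k)}=(\psi_1,\dots,\psi_k,\bar x_{k+1},\dots,\bar x_N)$. Let $k^*$ be the first $k<N$ with $\mathcal D_{k+1}\not\subset\mathcal G$, or $N$ if there is none. This is a stopping time, and $x^{(k^*)}\in\mathcal G$.

By the Poisson integral formula on each disc, $G(x^{(k\wedge k^*)})$ is a martingale. Hence $\mathbb EG(x^{(k^*)})=G(\bar x)$. Finally, $x^{(k^*)}=\psi$ except with probability $\varepsilon_0$. ∎

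**The estimator.** A seed $X=(\psi,\theta,\chi)$ has independent components. Each $\psi_o$ is *uniform* on the circle of radius $R$, $\theta$ is uniform on $[0,1]$, and each $\chi_u$ is Bernoulli($1/m$). Its law does not depend on the request. Define
$$q^u(\psi)=\mathbf 1_{\psi\in\mathcal G}\operatorname{Re}\big(v^u_T(\psi)-a^{-u}\big),\qquad\kappa=\prod_{o:\,i_o\in U}P_\theta(\psi_o),\qquad\hat a(X,U)=\kappa\,m\sum_{u\in U}\chi_uq^u(\psi).$$

*Mean.* Given $\theta$, the factor $\kappa$ changes the law of $\psi$ into that of Lemma 7. The chain rule gives
$$w^{-U}-w=\int_0^1\sum_{u\in U}v^u_T(\theta\mathbf 1_U)\,d\theta.$$
Applying Lemma 7 to $G=v^u_T-a^{-u}$ therefore yields
$$\big\|\mathbb E\hat a-(w^{-U}-w-a^{-U})\big\|\le2m\omega\alpha\,\varepsilon_0. \tag{8}$$

*Moments.* The kernel has mean one, and $|P_\theta-1|\le2/(R-1)\le3/R$. Hoeffding's lemma gives
$$\mathbb EP_\theta^\Lambda\le\mathbb Ee^{\Lambda(P_\theta-1)}\le e^{9\Lambda^2/(2R^2)}.$$
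Given $\theta$, the product $\kappa$ has at most $mE$ independent factors, so $\|\kappa\|_{L^\Lambda}\le\sqrt e$. Hence $\|\hat a\|_{L^\Lambda}\le\sqrt e\,(1+\Lambda)m\omega\alpha$. Theorem 1 applies at noise $\sigma/\sqrt2$ with $\tilde O(1+\omega^2\mu^2)$ votes.

*Implementation.* For each vote, run weighted SGD at $\psi$. A backward pass along that run gives $\xi^\top v^u_T(\psi)$ for all $u$. One more pass gives $\langle\xi,a^{-u}\rangle$. Store the real parts of the differences for $\chi_u=1$, clipped at magnitude $\omega\alpha\|\xi\|$. If the run leaves the balls of Assumption 1, store zeros.

The stored values equal $\langle\xi,q^u(\psi)\rangle$ whenever $\psi\in\mathcal G$, so membership in $\mathcal G$ is never tested. By Lemma 7 with $\theta=0$, each vote has $\psi\notin\mathcal G$ with probability at most $\varepsilon_0$. Rounding works as in Lemma 6 because $\mathbb E\kappa=1$. Each vote costs three passes, $\tilde O(n/m)$ bits, and $O(mE)$ operations at deletion time.

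Add the sampler's output to that of an independent scheme from Theorem 2 at noise $\sigma/\sqrt2$. Run both with error $\delta/4$. The bias (8) contributes $O(\mu\varepsilon_0)$ to the total variation distance. Seeds outside $\mathcal G$ contribute $O(\Lambda^5\mu^2\varepsilon_0)$. Since $T\le nE$, each term is at most $\delta/4$ by the choice of $\Lambda$. The sum is therefore within $\delta$ of $\mathcal N(w^{-U},\sigma^2I)$. ∎

### B.4 Detailed Proof of Corollary 4

Apply Theorem 3 with
$$\sigma=\min\Big\{m\alpha,\ \frac{\gamma}{L(\sqrt d+\sqrt{2\ln(1/\delta)})}\Big\}.$$
Since $\alpha=O(1/n)$ and $m\ge\gamma n/\sqrt d$, we have $\mu^2=\tilde O(dm^2/(n^2\gamma^2))$. Since $\omega\le1$, the costs are $\tilde O(\mu^2)$ passes and $\tilde O(\mu^2n/m)$ bits. Gaussian concentration and the total variation bound give $\|\tilde w-w^{-U}\|\le\gamma/L$ with probability at least $1-2\delta$. ∎

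### B.5 Detailed Proof of Theorem 5

**Common setup.** Fix $1\le k\le n/4$. Form $2k$ groups $(i,\pm)$, for $i\le k$, each with $\nu=\min\{m,\lfloor n/(4k)\rfloor\}$ samples. A random request picks $l=\min\{k,\lfloor m/\nu\rfloor\}$ distinct indices $i$ with independent signs, and deletes those groups. Its signed indicator $x\in\{0,\pm1\}^k$ satisfies $\mathbb Exx^\top=(l/k)I$.

In both constructions below, $w=0$. The retrained model equals $\Delta=\nu\alpha Zx$ on $d'$ known coordinates, where $Z$ is a random $d'\times k$ matrix with unit columns. Put $r=\nu\alpha\sqrt l$. Both constructions satisfy $\mathbb E\|\Delta\|\ge r/\sqrt3$. Since $\nu l\ge m/8$ and $\nu\ge\min\{m,n/(8k)\}$,
$$r^2\ge\frac{\sigma^2}{64}\min\Big\{\mu^2,\ \frac{\mu^2n}{mk}\Big\}. \tag{9}$$

Let $y$ be the output restricted to those coordinates. For a certified scheme put $s=8\sigma\sqrt{d'}$. Markov's inequality and Definition 1 give $\Pr(\|y-\Delta\|>s)\le e/64+1/20<0.1$. An approximating scheme has failure probability at most $0.1$ with $s=\sigma$.

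Let $\hat y=y/\|y\|$, or $0$ if $y=0$. When $\|y-\Delta\|\le s$, we have $\langle\hat y,\Delta\rangle\ge\|\Delta\|-2s$. Otherwise it is at least $-\|\Delta\|$. If $r\ge10s$, then
$$\mathbb E\langle\hat y,\Delta\rangle\ge0.8\,\mathbb E\|\Delta\|-2s\ge r/4.$$

Let $\bar Z$ be the conditional mean of $Z$ given the scheme's information before the request. Given that information and $x$, the output is independent of $Z$. Thus
$$\mathbb E\langle\hat y,\Delta\rangle\le\nu\alpha\,\mathbb E\|\bar Zx\|\le r\sqrt{\mathbb E\|\bar Z\|_F^2/k}.$$
We conclude that
$$r\ge10s\quad\Longrightarrow\quad\mathbb E\|\bar Z\|_F^2\ge k/16. \tag{10}$$

**Passes.** Take $d'=k\le d/2$ and work in $\mathbb R^k\oplus\mathbb R^k$. Use batches of size $n/T$, so $h=\eta T/n$. Place the groups in the first $T/2$ steps. Give group $(i,\pm)$ the linear loss with gradient $\pm(\alpha/h)(\mathbf e_i,0)$, where $\mathbf e_i$ is the $i$-th basis vector. Samples not otherwise specified have zero loss. Starting from zero, the model returns to zero after these steps.

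Every real square matrix with positive determinant is a product of five positive definite matrices (Ballantine, 1968). Write the planar rotation by $90^\circ$ as $B_5\cdots B_1$ in this way. Choose an integer $q=O(1/(\eta M))$ with $\|I-B_i^{1/q}\|\le\eta M$ for all $i$.

For an orthogonal $k\times k$ matrix $O$, a *link* consists of $5q$ steps. For $i=1,\dots,5$ in turn, it takes $q$ steps in which every sample has loss $\frac12w^\top Hw$, where
$$I-\eta H=\operatorname{diag}(I,O)\,(B_i^{1/q}\otimes I_k)\,\operatorname{diag}(I,O^\top).$$
Then $H$ is symmetric and $\|H\|\le M$. The whole link acts as
$$\begin{pmatrix}0&-O^\top\\ O&0\end{pmatrix}.$$

Fill the last $T/2$ steps with $\lfloor T/(10q)\rfloor=\Omega(\eta MT)$ links, using independent Haar matrices $O_j$. Complete links are orthogonal and partial links are bounded, so $\|\Phi_{t,s}\|=O(1)$. The model stays at zero during the links. Hence the trajectory reveals nothing about the $O_j$, and link samples have zero approximators. The common setup holds with $Z=\pm\cdots O_3O_2^\top O_1$ and $\|\Delta\|=r$.

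Suppose the scheme makes $Q_j$ calls to link $j$. Each call can be answered from at most eight real products with $O_j$ or $O_j^\top$, and we reveal these products. Condition on the tape and all answers. The resulting constraints concern each $O_j$ separately, so the matrices remain independent.

By Haar invariance, each $O_j$ is known on a subspace of dimension at most $8Q_j$. It is a uniformly random isometry from the complement of that subspace to the complement of its image. Its conditional mean is therefore a contraction of rank at most $8Q_j$. Multiplying the conditional means gives $\|\bar Z\|_F^2\le8\min_jQ_j$.

If $r\ge10s$, then (10) gives $\mathbb E\sum_jQ_j=\Omega(\eta MTk)$, which is $\Omega(\eta Mk)$ passes. By (9), this condition holds for $k=\lfloor cK^*\rfloor$ in the certified case. It holds for $k=\lfloor c\min\{\mu^2n/m,n,d\}\rfloor$ in the approximating case.

**Storage.** Let $Z$ have independent uniform entries $\pm1/\sqrt{d'}$. Give group $(i,\pm)$ the linear loss with gradient $\pm(\alpha/h)Z\mathbf e_i$, and use no links. Then $w=0$, $\mathbb E\|\Delta\|^2=r^2$ and $\mathbb E\|\Delta\|^4\le3r^4$. Hölder's inequality gives $\mathbb E\|\Delta\|\ge r/\sqrt3$.

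Condition on the tape and a memory of expected length $S$. By Pinsker's inequality, they carry at least $\frac{d'}2\mathbb E\bar Z_{ij}^2$ nats of information about $Z_{ij}$. The entries are independent of each other and of the tape, so these amounts sum to $O(S+1)$. If $r\ge10s$, then (10) gives $S+1=\Omega(kd')$.

For a certified scheme, take
$$d'=\lfloor c\min\{\mu^2,d\}\rfloor,\qquad k=\Big\lfloor c\min\Big\{n,\ \frac{\mu^2n}{md'}\Big\}\Big\rfloor.$$
For small $c$, (9) gives $r\ge10s$, and $kd'=\Omega(S^*)$. For an approximating scheme, take $d'=d$ and $k=\lfloor c\min\{n,\mu^2n/m\}\rfloor$.

All the bounds hold on average over the constructed runs, and hence for some run. ∎
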